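# WHEN CORRECTIONS COME TOO LATE: A SHARP HORIZON FOR WORD-ORDER EVIDENCE IN LIPSCHITZ ROTARY TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language model that has read "A is true, B is false" many times should change its answer after reading "B is true, A is false" often enough. We prove that a broad class of models loses this ability past a certain horizon, and we locate that horizon. The class consists of causal Transformers with $L$ global softmax layers, $r$ rotary frequencies, attention logits bounded by $\beta$, and position-wise maps with a fixed Lipschitz constant. Width and precision are unrestricted, and unrotated channels are allowed. For fixed $L\ge2$ and almost every frequency vector, the horizon is

$$\beta^{(r+1)L-1+o(1)}$$

repetitions. Before it, some model in the class follows a correction that reorders the tokens of the repeated assertion. After it, *every model in the class responds to any number of such corrections almost exactly as it would to further confirmations*. For mixing streams of retrieved text with equal token frequencies, the same upper bound holds with high probability for every frequency vector. For exact repetition with the standard RoPE frequencies, the horizon is at most polynomial in $\beta$. Logarithmic attention scaling and reference patching therefore cannot remove this form of resistance. The results are asymptotic, and their constants are too large to constrain present context windows.

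## 1 INTRODUCTION

Language models often keep an established answer when their context supports another one. Anonymous (2027) call this *evidence resistance*. They probe it by repeating an assertion, prove that the components of a fixed rotary Transformer converge under repetition, and reduce resistance by patching a few components. Their convergence theorem does not say which features of the evidence the model still responds to. It also leaves open whether more evidence, sharper attention or a better patch can always succeed. This raises a basic question: *When does resistance become permanent, so that no amount of contrary evidence can overcome it?*

Existing impossibility results mostly rely on dilution. If attention logits are bounded by a constant, a small fraction of the tokens has a small effect. That argument does not apply when the correction fills most of the context. It also fails when logits grow like the logarithm of the length, since one token can then take almost all the attention.

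We use a different obstruction, which applies when a correction changes the order of the tokens but not their frequencies. In a long stream, a rotary Transformer locates a token by its $r$ phases and the logarithm of its position. Each layer sharpens these coordinates by a factor of order $\beta$ at most. Once many positions share the same coordinates at the final resolution, only token frequencies remain visible, however long the stream continues.

Our contributions are as follows.

- **Bag-of-Words Reduction.** We give a model-independent condition on the evidence under which every late hidden state is nearly determined by the current token, its position, the token frequencies and an initial segment (Theorem 3.3).
- **Permanent Resistance.** We verify this condition for repeated and for retrieved evidence. The resulting bounds do not depend on the amount of contrary evidence and hold for all models in the class at once (Theorems 3.4 and 3.5).
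- **Exact Horizon.** A matching construction gives the exponent $(r+1)L-1$ for $L\ge2$ and almost every frequency vector (Theorem 4.3). For assertions of prime length, one arithmetic quantity governs both bounds at every frequency vector (Theorem 4.2).

## 2 RELATED WORK

**Repetition and Long-Context Limits.** Anonymous (2027) and Hu et al. (2026) study inference along a trajectory of repeated assertions. Hahn (2020), Barbero et al. (2024) and Pasten et al. (2025) show that fixed models are insensitive to changes in few positions. The closest precedent for Theorem 3.3 is Xu & Fang (2026), who show under an equilibrium assumption that the terminal state tends to a function of the current token. Castin et al. (2024) treat masked attention through measures with a position coordinate. Blumer et al. (2026) describe generation by averaging rotary phases in logarithmic time. We use these viewpoints, but allow the logit scale to grow and determine the exact exponent of the onset.

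**Rotary Encodings and Attention Scaling.** RoPE (Su et al., 2024) supports positional heads at large norms (Barbero et al., 2025). Du et al. (2026) analyze its long-context failures, and Guo et al. (2026) observe that recurrence of a rotary score prevents a global recency ordering. Its expressivity is studied by Jerad et al. (2026) and, at fixed precision, in arXiv:2612.47198. Logarithmic scaling counters dilution (Chiang & Cholak, 2022; Chen et al., 2025), while Bruno et al. (2026) find polynomial critical scales for a single attention operation with random keys. To our knowledge, these works give no matching bounds on the scale that an arbitrary multi-layer computation needs in order to respond to word order.

## 3 FORMAL CHARACTERIZATION OF PERMANENT RESISTANCE

We first define the model class. We then reduce its computation on balanced evidence to a bag-of-words computation and apply the reduction to two kinds of evidence. Proofs are in the appendices.

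### 3.1 Rotary Transformers and Position Geometry

Fix a finite vocabulary $\Sigma$, frequencies $\omega\in\mathbb R^r$ with $r\ge1$, and constants $\beta,\lambda\ge1$. For an integer $u$ and positions $s,t\ge1$, define

$$|u|_\omega=\max_i\operatorname{dist}(u\omega_i,2\pi\mathbb Z),\qquad d(s,t)=\max\Big\{|s-t|_\omega,\ \frac{|\ln(s/t)|}{\beta}\Big\}.$$

States lie in a normed space of any dimension and start at $h^0_t=E_t(x_t)$. Layer $\ell\in\{1,\dots,L\}$ has any number of heads. Each head has maps $Q_t,K_t,V_t$ from states into Euclidean unit balls and outputs

$$o_t=\frac{\sum_{s\le t}e^{\beta\langle Q_t(h^{\ell-1}_t),K_s(h^{\ell-1}_s)\rangle}\,V_s(h^{\ell-1}_s)}{\sum_{s\le t}e^{\beta\langle Q_t(h^{\ell-1}_t),K_s(h^{\ell-1}_s)\rangle}}.$$

A map $F_t$ computes $h^\ell_t$ from $h^{\ell-1}_t$ and the head outputs. Its input is measured by the state norm plus the largest head norm. The answer margin $\phi$ is a function of $h^L$ at the last position.

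**Assumption 3.1** (Regularity). The margin is $\lambda$-Lipschitz, and $\|E_t(a)-E_s(a)\|\le\lambda d(s,t)$. In every layer and head, each $\Phi\in\{Q,K,V,F\}$ satisfies

$$\|\Phi_t(y)-\Phi_s(y')\|\le\lambda\big(\|y-y'\|+d(s,t)\big).$$

We write $\mathcal F(L,\lambda,\beta,\omega)$ for this class. RoPE rotations at $s$ and $t$ differ by at most $|s-t|_\omega$ in operator norm. Hence the class contains dense pre-norm Transformers with full or partial RoPE and a positive normalization constant, with $\lambda$ independent of the length. It also contains logarithmic scaling on a window of length $n$: take $\beta$ proportional to $\ln n$ and multiply $Q_t$ by $\ln\min(t,n)/\ln n$.

### 3.2 Balanced Evidence and the Bag-of-Words Reduction

A *window* is an integer interval $J=[b,b')$ with $b'\ge2b$. A *$\kappa$-weight* on $J$ is a positive function $w$ with $|\ln w(s)-\ln w(t)|\le\kappa\,d(s,t)$. Write $w(I)=\sum_{s\in I}w(s)$.

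**Definition 3.2** (Balance). Let $p$ be a distribution on $\Sigma$. A sequence $x$ is *$(p,\eta)$-balanced beyond $m$* if

$$\Big|\sum_{s\in I}w(s)\big(\mathbf 1\{x_s=a\}-p_a\big)\Big|\le\kappa\eta\,p_a\,w(J)\tag{1}$$

for every token $a$, window $J\subseteq[m,\infty)$, interval $I\subseteq J$, number $\kappa\in[\beta,1/\eta]$ and $\kappa$-weight $w$ on $J$.

Switching once between two such sequences gives a $(p,2\eta)$-balanced sequence, because $I$ can be split at the switch.

**Theorem 3.3** (Bag-of-words reduction). *Fix a model in $\mathcal F(L,\lambda,\beta,\omega)$, a distribution $p$, a length $n\ge2^Lm$, a suffix $z$, and the first $2^Lm$ tokens. There is a function $g$ with the following property. If $x$ has these first tokens and is $(p,\eta)$-balanced beyond $m$, then on the prompt $X=x_{\le n}\|z$,*

$$\|h^L_t-g(X_t,t)\|\le\lambda(200\lambda^2\beta)^L\eta\qquad\text{for all }t\ge2^Lm.$$

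*In particular, if $z$ is nonempty, any two such prompts satisfy*

$$|\phi(X)-\phi(X')|\le2\lambda^2(200\lambda^2\beta)^L\eta.\tag{2}$$

*At suffix positions, Assumption 3.1 is needed only for $s=t$.*

The bound is polynomial in $\beta$, although attention weights can differ by a factor $e^{2\beta}$. It does not depend on $n$.

### 3.3 Resistance to Repeated and Retrieved Evidence

Let $e\ne e'$ be *anagrams*: strings of the same length $T$ with the same token counts. For a query $q$ and a nonempty suffix $z$, define the *revision effect*

$$\mathcal R(M,N)=\phi\big(q\|e^M\|(e')^N\|z\big)-\phi\big(q\|e^{M+N}\|z\big).$$

It compares $N$ corrections with $N$ further confirmations.

**Theorem 3.4** (Repeated evidence). *Suppose $MT\ge2^L(|q|+1)$, and let $u\ge1$ be coprime to $T$. Every model in $\mathcal F(L,\lambda,\beta,\omega)$ satisfies*

$$\sup_{N,z}|\mathcal R(M,N)|\le T^2(400\lambda^2)^{L+1}\Big(\beta^L|u|_\omega+\frac{\beta^{L-1}u}{M}\Big).\tag{3}$$

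The dependence on $\omega$ is necessary, since a frequency such as $2\pi/T$ reveals each token's place within the assertion. Random retrieval removes this dependence.

Call a random sequence $x$ *$(p,\tau)$-mixing* if it takes values in the support of $p$ and

$$|\Pr(x_{s+k}=a\mid x_1,\dots,x_s)-p_a|\le\psi_k\quad(s\ge0,\ k\ge1,\ a\in\Sigma),\qquad 1+\sum_{k\ge1}\psi_k\le\tau.$$

For example, concatenate independent draws from a finite collection of passages whose lengths have greatest common divisor one. This is a function of a finite irreducible aperiodic Markov chain, so it is mixing. Replacing each passage by an anagram leaves $p$ unchanged. Let $p_{\min}$ be the least positive entry of $p$.

**Theorem 3.5** (Retrieved evidence). *Fix any $\omega\in\mathbb R^r$ and $m\ge\max(8,|\Sigma|)$. Let $x,x'$ be $(p,\tau)$-mixing. With probability at least $1-2/m$,*

$$\begin{aligned}&\big|\phi\big(q\|x_{(|q|,P]}\|x'_{(P,n]}\|z\big)-\phi\big(q\|x_{(|q|,n]}\|z\big)\big|\\&\qquad\le C(200\lambda^2)^{L+1}\frac{\tau}{p_{\min}}(r+\ln m)^{3/2}\Big(\frac{\beta^{(r+1)L-1}}{m}\Big)^{1/(r+1)}\end{aligned}\tag{4}$$

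*holds simultaneously for all $L,\lambda,\beta$, all models in $\mathcal F(L,\lambda,\beta,\omega)$, all $q$ with $|q|<m$, all $n\ge P\ge2^Lm$, and all nonempty $z$. The constant $C$ is absolute.*

The model may thus be chosen after both streams are known. The stream $x'$ may contradict $x$ in every passage, or it may be independent noise drawn from $p$.

## 4 SHARPNESS AND INTERVENTIONS

In this section, prompts begin with a start token that occurs nowhere else.

### 4.1 Persuasion before the Horizon

**Proposition 4.1** (Reading one location). *Let $L\ge2$, $2\le s^*\le n$, $\beta\ge32\ln(4n)$ and $G=16^L\ln(4n)$. For every $\omega$ and every $v:\Sigma\to[-1,1]$, some model in $\mathcal F(L,2,\beta,\omega)$ has the following property. On every prompt $x$ of length between $s^*$ and $n$, its margin is a weighted average of the numbers $v(x_s)$, with at least $4/5$ of the weight on*

$$\mathcal B=\Big\{s:\ |s-s^*|\le s^*\min\big(\tfrac14,\tfrac{G}{32}\beta^{1-L}\big),\quad|s-s^*|_\omega\le G\beta^{-L}\Big\}.$$

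The construction has width $O(r)$ and piecewise-linear maps. Its only positional input is RoPE, and each head has one unrotated channel.

Define two return times, with $\min\emptyset=\infty$:

$$U^+(\varepsilon)=\min\{u\ge1:\gcd(u,T)=1,\ |u|_\omega\le\varepsilon\},\qquad U^-(\varepsilon)=\min\{u\ge1:T\nmid u,\ |u|_\omega\le\varepsilon\}.$$

By (3), the revision effect is small once $M$ is a large multiple of $\beta^{L-1}U^+(c\beta^{-L})$, for a small constant $c$. The converse has the same form.

**Theorem 4.2** (Converse at every frequency vector). *Let $L\ge2$, $M\ge1$, $P=|q|+MT$, $n\ge4P$ and $\beta\ge32\ln(4n)$. With $G$ as above, suppose that*

$$GP<\beta^{L-1}U^-(G\beta^{-L}).$$

*Then some model in $\mathcal F(L,2,\beta,\omega)$ satisfies*

$$\phi\big(q\|e^M\|(e')^N\|z\big)\ge\tfrac35,\qquad\phi\big(q\|e^{M+N}\|z\big)\le-\tfrac35$$

*whenever $NT\ge3P$ and the prompt has length at most $n$.*

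If $T$ is prime, then $U^+=U^-$, so the same function governs both bounds.

### 4.2 The Exact Exponent

**Theorem 4.3** (Persuasion horizon). *Fix $L\ge2$, $\lambda\ge2$, $q$, $z$, and anagrams $e\ne e'$. For almost every $\omega\in\mathbb R^r$ and every $\gamma>0$, the following hold as $\beta\to\infty$.*

*(i) If $M\ge\beta^{(r+1)L-1+\gamma}$, every model in $\mathcal F(L,\lambda,\beta,\omega)$ has $\sup_N|\mathcal R(M,N)|\le\beta^{-\gamma/(r+1)+o(1)}$.*

*(ii) If $1\le M\le\beta^{(r+1)L-1-\gamma}$, some model in this class has $\mathcal R(M,N)\ge6/5$ for some $N=O(M)$.*

*Separately, suppose that all $\omega_i$ are algebraic, as for the standard frequencies $\omega_i=b^{-(i-1)/r}$ with integer base $b$.*

*(iii) There are $c,C>0$, independent of $\beta$ and $M$, such that for all large $M$ every model in the class has $\sup_N|\mathcal R(M,N)|\le C\beta^LM^{-c}$.*

For almost every $\omega$, remaining persuadable after $M$ repetitions therefore takes a logit scale of $M^{1/((r+1)L-1)+o(1)}$. With logarithmic scaling and standard frequencies, $(\ln n)^{O(1)}$ repetitions neutralize anagram corrections for the rest of a window of length $n$.

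The threshold in Theorem 3.5 is also sharp. For almost every $\omega$, if $s^*\le\beta^{(r+1)L-1-\gamma}$ and $n$ is polynomial in $\beta$, then Lemma D.1 gives $\mathcal B=\{s^*\}$ for large $\beta$. Some model then separates any two prompts that differ at $s^*$.

### 4.3 Patching, Reasoning and Fresh Delimiters

**Corollary 4.4.** *Bounds (3) and (4) remain valid if the maps at suffix positions are replaced by other $\lambda$-Lipschitz maps with the same codomains, identically in both prompts. Suppose also that every next-token logit is $\lambda$-Lipschitz, and let $\delta$ be the relevant bound. Then responses of $k$ tokens, sampled from the two prompts at temperature one, have total variation distance at most $\delta\sqrt k/2$.*

Reference patching (Anonymous, 2027) freezes selected heads and neurons at values computed from $q\|z$. Freezing coordinates does not increase the usual product of sublayer Lipschitz bounds. With $\lambda$ computed that way, the corollary covers every choice of patched components.

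A change to the prompt can remove the obstruction.

**Proposition 4.5** (A fresh delimiter). *Let $\beta=4(T+2)^2\ln(4n)$. Some model in $\mathcal F(3,2,\beta,\omega)$ has the following property on prompts of length at most $n$ that contain a token $\#$ exactly once. Its margin is at least $3/5$ if $\#$ is followed by $e'$, and at most $-3/5$ if $\#$ is followed by $e$.*

## 5 CONCLUSIONS

Lipschitz rotary Transformers have a horizon after which repeated or mixing evidence acts only through its token frequencies, apart from resonances under exact repetition. For $L\ge2$ and almost every frequency vector, its exponent in the logit scale is exactly $(r+1)L-1$. Beyond it, repetition and reference patching fail, while one fresh token can suffice.

The results do not cover corrections that change token frequencies, or architectures with local windows, distance penalties, recurrence or hard routing. The constants are exponential in depth. The theorems describe how the architecture must scale and do not explain the failure rates measured in current models.

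## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. No experiments were run.

## A PROOF OF THE BAG-OF-WORDS REDUCTION

### A.1 Two Estimates

**Lemma A.1** (Softmax stability). *Consider a weighted average of vectors in the Euclidean unit ball. If each log-weight changes by at most $\delta$ and each vector by at most $\delta'$, the average moves by at most $\delta+\delta'$.*

*Proof.* Interpolate the log-weights linearly. The derivative of the average in a unit direction is the covariance of two variables bounded by $\delta$ and $1$, so its size is at most $\delta$. Changing the vectors then adds at most $\delta'$. ∎

**Lemma A.2** (Short intervals carry little weight). *Let $w$ be a $\kappa$-weight on a window $J$, with $\kappa\ge\beta$. Let $I\subseteq J$ be an interval of at most $u$ positions with least element $s_0$. Put $\rho=\max\{|u|_\omega,\ u/(\beta s_0)\}$. Then $w(I)\le10\kappa\rho\,w(J)$.*

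*Proof.* Let $k=\lfloor1/(3\kappa\rho)\rfloor$. The claim is trivial if $k=0$. Otherwise $k\ge1/(6\kappa\rho)$ and $ku\le s_0/3$.

The window contains all integers in $[2s_0/3,s_0]$ or all integers in $[s_0,4s_0/3)$. So for one choice of sign, the disjoint translates $I\pm ju$ with $0\le j<k$ lie in $J$. For $s\in I$,

$$d(s,s\pm ju)\le\tfrac32j\rho\le\frac1{2\kappa}.$$

Hence $w(J)\ge ke^{-1/2}w(I)$, and $6\sqrt e<10$. ∎

### A.2 Proof of Theorem 3.3

Put $t_\ell=2^\ell m$ and $A_\ell=\lambda(200\lambda^2\beta)^\ell$. We construct functions $g_\ell(a,t)$, for $t\ge t_\ell$, that depend only on the fixed data and satisfy:

- **(L$_\ell$)** Each $g_\ell(a,\cdot)$ is $A_\ell$-Lipschitz for $d$ on $[t_\ell,n]$.
- **(E$_\ell$)** $\|h^\ell_t-g_\ell(X_t,t)\|\le A_\ell\eta$ for all $t\ge t_\ell$.

Take $g_0(a,t)=E_t(a)$. Assume both properties at $\ell-1$, and write $A=A_{\ell-1}$, $b=t_{\ell-1}$ and $\kappa=4\lambda\beta A$.

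**Step 1. Construction.** Fix a head. For $s\ge b$, let $\bar Q(a,s)=Q_s(g_{\ell-1}(a,s))$, and define $\bar K,\bar V$ likewise. These functions are $2\lambda A$-Lipschitz on $[b,n]$.

For $y$ in the unit ball and $t\ge t_\ell$, let $\bar o_t(y)$ be the weighted average of the following vectors.

- For each $s<b$, the true value at $s$, with its true weight under the query $y$. These depend only on the fixed first tokens.
- For each $s\in[b,\min(t,n)]$ and each $a$, the vector $\bar V(a,s)$, with weight $p_aw_a(s)$, where $w_a(s)=e^{\beta\langle y,\bar K(a,s)\rangle}$.
- For each $s\in(n,t]$, the vector $\bar V(X_s,s)$, with weight $w_{X_s}(s)$.

Define $g_\ell(a,t)$ by applying $F_t$ to $g_{\ell-1}(a,t)$ and the outputs $\bar o_t(\bar Q(a,t))$ of all heads.

For every unit vector $\zeta$, both $w_a$ and $w_a\cdot(2+\langle\zeta,\bar V(a,\cdot)\rangle)$ are $\kappa$-weights on $[b,n]$. Indeed, $\ln(2+\cdot)$ is $1$-Lipschitz on $[-1,1]$, and $2\lambda A(\beta+1)\le\kappa$.

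**Step 2. Proof of (L$_\ell$).** Let $t_\ell\le t<t'\le n$ and $d=d(t,t')$. By Lemma A.1, replacing the query $\bar Q(a,t')$ by $\bar Q(a,t)$ moves $\bar o_{t'}$ by at most $\kappa d$.

For a fixed query, the positions in $(t,t']$ carry at most a fraction $20\kappa d$ of the weight. This is trivial if $\beta d>1$. Otherwise $(t'-t)/t\le e^{\beta d}-1\le2\beta d$. Lemma A.2 then applies to each $w_a$ on $[b,t']$, with $u=t'-t$ and $\rho\le2d$.

Removing these positions moves the average by at most $40\kappa d$. Therefore

$$\|g_\ell(a,t)-g_\ell(a,t')\|\le\lambda(A+41\kappa+1)d\le A_\ell d.$$

**Step 3. Proof of (E$_\ell$).** Let $t\ge t_\ell$. We show that each true head output is within $7\kappa\eta$ of $\bar o_t(\bar Q(X_t,t))$. Both lie in the unit ball, so we may assume $\kappa\eta\le1$.

First replace the query by $\bar Q(X_t,t)$, and the keys and values at $s\ge b$ by $\bar K(X_s,s)$ and $\bar V(X_s,s)$. By (E$_{\ell-1}$), each vector moves by at most $\lambda A\eta$. By Lemma A.1, the output moves by at most $(2\beta+1)\lambda A\eta\le\kappa\eta$.

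Fix a unit vector $\zeta$. Let $Z$ be the total weight after this replacement, and let $S$ be the weighted sum of $2+\langle\zeta,\text{value}\rangle$. Let $\bar Z,\bar S$ be the corresponding sums for $\bar o_t$. The sums differ only on the window $[b,\min(t,n)]$. Applying (1) there and summing over $a$ gives

$$|Z-\bar Z|\le\kappa\eta\bar Z,\qquad|S-\bar S|\le\kappa\eta\bar S\le3\kappa\eta\bar Z.$$

Since $S\le3Z$,

$$\Big|\frac SZ-\frac{\bar S}{\bar Z}\Big|\le\frac SZ\cdot\frac{|Z-\bar Z|}{\bar Z}+\frac{|S-\bar S|}{\bar Z}\le6\kappa\eta.$$

As $\zeta$ is arbitrary, the head error is at most $7\kappa\eta$. The state error is at most $\lambda(A+7\kappa)\eta\le A_\ell\eta$.

This closes the induction, and we take $g=g_L$. Regularity in the position was used only at positions up to $n$. ∎

## B BALANCE OF EVIDENCE STREAMS

Write $\xi_s=\mathbf 1\{x_s=a\}-p_a$. Tokens with $p_a=0$ do not occur in the evidence, so we assume $p_a>0$.

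### B.1 Proof of Theorem 3.4

Let $x$ be $T$-periodic from position $m$ on, with token frequencies $p$. Put $\rho=\max\{|u|_\omega,u/(\beta m)\}$. We claim that $x$ is $(p,12T^2\rho)$-balanced beyond $m$. The admissible values of $\kappa$ satisfy $\kappa T\rho\le1$.

Cut $I$ into blocks of length $Tu$ and one shorter remainder. Each block is a disjoint union of progressions

$$\Pi=\{s,s+u,\dots,s+(T-1)u\}.$$

Because $\gcd(u,T)=1$, the token $a$ occurs exactly $Tp_a$ times in $\Pi$. Let $w_0=\min_\Pi w$. The diameter of $\Pi$ is at most $T\rho$, so $0\le w-w_0\le2\kappa T\rho\,w_0$ on $\Pi$. Now

$$\sum_\Pi w\xi=\sum_\Pi(w-w_0)\mathbf 1\{x_s=a\}-p_a\sum_\Pi(w-w_0),$$

and both terms lie in $[0,2\kappa T\rho\,p_aw(\Pi)]$. The blocks thus contribute at most $2\kappa T\rho\,p_aw(J)$.

By Lemma A.2 with $Tu$ in place of $u$, the remainder contributes at most $10\kappa T\rho\,w(J)$. Since $p_a\ge1/T$, the claim follows.

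Take $m=\lfloor(|q|+MT)/2^L\rfloor$. Then $m>|q|$ and $m\ge M/2^{L+1}$. Apply the claim to $q\|e^\infty$ and $q\|(e')^\infty$, and switch after $M$ copies. Both prompts in $\mathcal R(M,N)$ then come from $(p,24T^2\rho)$-balanced sequences that agree on $2^Lm$ tokens. Substituting in (2) gives (3). ∎

### B.2 Proof of Theorem 3.5

We combine dyadic chaining, as in Dudley (1969), with the pigeonhole bound for Bohr sets. Put $D=r+1\ge2$.

**Step 1. One event for all models.** For a finite set $S$ of positions, let $Y=\sum_{s\in S}\xi_s$. Then $|\mathbb EY|\le\tau$. With $\psi_0=1$, the $i$th increment of the Doob martingale of $Y$ is bounded by

$$c_i=\sum_{s\in S,\ s\ge i}(\psi_{s-i}+\psi_{s-i+1}).$$

Here $c_i\le2\tau$ and $\sum_ic_i\le2\tau|S|$, so $\sum_ic_i^2\le4\tau^2|S|$. For $t\ge8$, Azuma's inequality gives

$$\Big|\sum_{s\in S}\xi_s\Big|\le8\tau\sqrt{|S|\ln t}\tag{5}$$

except with probability $2t^{-6}$.

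Apply this to all sets $S=\{s\in I:s\omega\bmod2\pi\in\mathcal Q\}$, where $I\subseteq[m,\infty)$ is an interval with largest element $t$ and $\mathcal Q$ is a dyadic subcube of $[0,2\pi)^r$. For fixed $I$ these sets are nested or disjoint, so there are at most $2t$ of them. The total failure probability is at most

$$\sum_{t\ge m}4|\Sigma|t^{-4}\le1/m.$$

From now on, assume (5) for all these sets and all $a$.

**Step 2. Cells.** Every window splits into windows $J=[b,b')$ with $b'<4b$, so it suffices to prove (1) for those. Let $w$ be a $\kappa$-weight with $\kappa\ge\beta$, and put

$$W=\frac{\beta b}{\kappa}\le b,\qquad\nu=\frac{(\beta b)^{1/D}}{63\kappa},\qquad\sigma=8\tau\sqrt{\ln(4b)}.$$

Partition $J$ into level-0 cells, using time intervals of length $W$ and dyadic phase cubes with side in $(1/(2\kappa),1/\kappa]$. Obtain level $i$ by halving all $D$ sides $i$ times. A level-$i$ cell has diameter at most $2^{-i}/\kappa$.

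For a nonempty level-0 cell $\mathcal C$, let $w_{\mathcal C}$ be the maximum of $w$ on $\mathcal C$, attained at $s_{\mathcal C}$. We claim that

$$\sum_{\mathcal C}w_{\mathcal C}\big(|\mathcal C|+\nu^D\big)\le3e\,w(J).\tag{6}$$

The terms with $|\mathcal C|$ sum to at most $e\,w(J)$, by the diameter bound.

There are at most $(4\pi\kappa)^r$ level-0 phase cubes. One of them contains the phases of at least $(W/3)(4\pi\kappa)^{-r}\ge5^r\nu^D$ integers in $[0,W/3]$. Subtracting the least of these integers gives at least $5^r\nu^D$ shifts $u\in[0,W/3]$ with $|u|_\omega\le1/\kappa$.

For each $\mathcal C$ and a suitable sign, all points $s_{\mathcal C}\pm u$ lie in $J$ and have weight at least $w_{\mathcal C}/e$. A given position arises in this way from at most $2\cdot5^r$ cells. Hence $\sum_{\mathcal C}w_{\mathcal C}\nu^D\le2e\,w(J)$, which proves (6).

**Step 3. Chaining.** Suppose $\nu\ge1$, and let $k=\lfloor\log_2\nu\rfloor\le\log_2b$. Let $w_i(s)$ be the minimum of $w$ on the level-$i$ cell of $s$, and put $w_{-1}=0$. On $\mathcal C$,

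$$0\le w_i-w_{i-1}\le2^{1-i}w_{\mathcal C},\qquad0\le w-w_k\le2^{-k}w_{\mathcal C}.$$

The function $w_i-w_{i-1}$ is constant on each of at most $2^{iD}$ subcells. Apply (5) to their intersections with $I$ and use Cauchy–Schwarz:

$$\Big|\sum_{\mathcal C\cap I}w\xi\Big|\le w_{\mathcal C}\Big(\sum_{i=0}^k2^{1-i}\sigma\sqrt{2^{iD}|\mathcal C|}+2^{-k}|\mathcal C|\Big)\le\frac{(k+1)\sigma+2}{\nu}\,w_{\mathcal C}\big(|\mathcal C|+\nu^D\big).$$

The second inequality uses $2^{i(D/2-1)}\le\nu^{D/2-1}$ and $2\sqrt{\nu^D|\mathcal C|}\le\nu^D+|\mathcal C|$. Summing with (6) gives

$$\Big|\sum_Iw\xi\Big|\le C\tau(\ln b)^{3/2}\,\kappa\,(\beta b)^{-1/D}\,w(J).$$

If $\nu<1$, the same bound follows from $|\xi_s|\le1$.

**Step 4. Conclusion.** The function $(\ln b+2D)^{3/2}b^{-1/D}$ decreases for $b\ge1$. Thus, for every $\beta$, the sequence $x$ is $(p,\eta)$-balanced beyond $m$ with

$$\eta=C\frac{\tau}{p_{\min}}(r+\ln m)^{3/2}(\beta m)^{-1/D}.$$

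The same holds for $x'$ outside another event of probability at most $1/m$. Overwriting the first $|q|$ tokens does not affect balance beyond $m$. Switching at $P$ and applying (2) with $2\eta$ gives (4). ∎

## C CONSTRUCTIONS AND INTERVENTIONS

The constructions use the maximum norm on states and clip registers to $[-1,1]$ before reading them. All their maps satisfy Assumption 3.1 with $\lambda=2$.

### C.1 Proof of Proposition 4.1

Attention to a start token is a known source of positional information (Kazemnejad et al., 2023). We use it repeatedly to magnify a neighborhood of $s^*$. The embedding stores $v(x_t)$ and the indicator of the start token.

**Step 1. A magnifying head.** Give the start token value $1$ and logit $\ln(s^*-1)+\beta y/2$, where $|y|\le1$. Give all other tokens value and logit $0$. For $t\ge2$, the output $o$ satisfies

$$2o-1=\Theta_t(y):=\tanh\Big(\frac{\beta y}4-\frac{\Delta_t}2\Big),\qquad\Delta_t=\ln\frac{t-1}{s^*-1}.$$

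If $y$ is a register, one unrotated channel suffices.

We may also take $y=\sin(\omega_i(t-s^*))$ or $y=\cos(\omega_i(t-s^*))$. For this, use one unrotated coordinate and one rotary plane. Before rotation, the start token has key $(1;1,0)/\sqrt2$, all other keys vanish, and the query is $\sqrt2\,(\ln(s^*-1)/\beta;\ \zeta/2)$ for a suitable unit vector $\zeta\in\mathbb R^2$. Both vectors lie in the unit ball.

**Step 2. The network.** Put $y^0_0=0$ and $y^0_i=\sin(\omega_i(t-s^*))$ for $1\le i\le r$. Each layer $\ell\le L-1$ computes $y^\ell_i=\Theta_t(y^{\ell-1}_i)$ for $0\le i\le r$. Layer 1 also stores $c_i=\Theta_t(\cos(\omega_i(t-s^*)))$. Define the penalty

$$\pi_t=\max\Big\{\max_{0\le i\le r}|y^{L-1}_i|,\ \max_{1\le i\le r}(-c_i)\Big\}\in[0,1].$$

Then $\pi_{s^*}=0$ and $\pi_1=1$. Layer $L$ attends with logits $-\beta\pi_s$ and values $v(x_s)$, and its output is the margin.

Let $\theta=\ln(4n)/\beta\le1/32$. Positions with $\pi_s>\theta$ have total unnormalized weight at most $1/4$, while $s^*$ has weight $1$. It remains to show that $\pi_s\le\theta$ implies $s\in\mathcal B$.

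**Step 3. Undoing the magnification.** Suppose $\pi_s\le\theta$, and put $\theta_\ell=\theta(16/\beta)^{L-1-\ell}$. These numbers increase with $\ell$, up to $\theta_{L-1}=\theta$. We use $\operatorname{artanh}y\le2y$ on $[0,1/2]$.

In channel $0$, the two terms inside $\tanh$ always have the same sign. Each is therefore at most $\operatorname{artanh}|y^\ell_0|$ in size. Descending induction gives $|y^\ell_0|\le\theta_\ell$, and then $|\Delta_s|\le4\theta_1\le1/8$. Consequently,

$$|s-s^*|\le2|\Delta_s|s^*\le8\theta_1s^*\le s^*\min\big(\tfrac14,\tfrac G{32}\beta^{1-L}\big).$$

In channel $i\ge1$, if $\ell\ge1$ and $|y^\ell_i|\le\theta_\ell$, then

$$|y^{\ell-1}_i|\le\frac4\beta\big(2\theta_\ell+2\theta_1\big)\le\theta_{\ell-1}.$$

Hence $|\sin(\omega_i(s-s^*))|\le\theta_0$. A negative cosine would be below $-0.9$ and would force $c_i<-0.9$, contradicting $\pi_s\le\theta$. Therefore $|s-s^*|_\omega\le2\theta_0\le G\beta^{-L}$. ∎

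### C.2 Proof of Theorem 4.2

Choose $s^*\in(2P,2P+T]$ at an offset where $e$ and $e'$ differ. Let $v$ be $-1$ on the token of $e$ at that offset, $+1$ on the token of $e'$, and $0$ elsewhere. Apply Proposition 4.1.

Since $s^*\le3P$, we have $\mathcal B\subseteq(P,4P]$, which lies within the last $N$ copies. Each $s\in\mathcal B$ satisfies

$$|s-s^*|\le GP\beta^{1-L}<U^-(G\beta^{-L}),\qquad|s-s^*|_\omega\le G\beta^{-L}.$$

Hence $T$ divides $s-s^*$. On $\mathcal B$, the value is therefore $+1$ in the corrected prompt and $-1$ in the other prompt. ∎

### C.3 Proof of Corollary 4.4

The first statement follows from the last sentence of Theorem 3.3. For the second, regard tokens already generated as part of $z$. After any common continuation, the two logit vectors differ by at most $\delta$ in each coordinate. Hoeffding's lemma bounds the KL divergence of their softmax distributions by $\delta^2/2$. The chain rule and Pinsker's inequality give the claim. ∎

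### C.4 Proof of Proposition 4.5

Let $\#$ be at position $t_0$, and let $e,e'$ differ at offset $j\in[1,T]$. In the first two layers, the value is the indicator of $\#$.

Layer 1 gives $\#$ logit $\beta$ and all other tokens logit $0$. Its output $f_t$ is $0$ before $t_0$ and within $ne^{-\beta}\le e^{-\beta/2}$ of $1$ from $t_0$ on.

Layer 2 uses logits $\beta f_s$. Its output $y_t$ is $0$ before $t_0$. For $t\ge t_0$, the positions before $t_0$ receive at most $3e^{-\beta/2}$ of the attention. Lemma A.1 then gives

$$\Big|y_t-\frac1{t-t_0+1}\Big|\le(\beta+3)e^{-\beta/2}\le\frac1{4(T+2)^2}.$$

Layer 3 uses logits $-\beta|y_s-1/(j+1)|$ and the values $v$ of Appendix C.2. Position $t_0+j$ leads every other position by at least $\beta/(2(T+2)^2)\ge\ln(4n)$. It therefore receives at least $4/5$ of the weight. ∎

## D RETURN TIMES AND THE EXACT EXPONENT

### D.1 Return Times

We use the following theorem of Mahler (1953). For each $g$ there are $c,A>0$ such that $|\pi-\alpha|\ge cH^{-A}$ for every algebraic number $\alpha$ of degree at most $g$ and naive height $H$.

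**Lemma D.1.** *For almost every $\omega$, as $\varepsilon\to0$, each of $\min\{u\ge1:|u|_\omega\le\varepsilon\}$, $U^-(\varepsilon)$ and $U^+(\varepsilon)$ equals $\varepsilon^{-r+o(1)}$. If all $\omega_i$ are algebraic, then $U^+(\varepsilon)\le\varepsilon^{-A}$ for some $A$ and all small $\varepsilon$.*

*Proof.* The three quantities are listed in nondecreasing order. By Borel–Cantelli, almost every $\omega$ satisfies $|u|_\omega\ge c_\gamma u^{-1/r-\gamma}$ for all $u\ge1$ and $\gamma>0$. This gives the lower bound. The upper bounds are a form of classical transference (Cassels, 1957), which we prove directly.

**Step 1. A Diophantine condition.** Consider the property

$$\operatorname{dist}(T\,k\cdot\omega,2\pi\mathbb Z)\ge c\|k\|_\infty^{-A}\qquad\text{for all }k\in\mathbb Z^r\text{ with }k\cdot\omega\ne0.\tag{7}$$

By Borel–Cantelli, almost every $\omega$ has this property for every $A>r$.

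For algebraic $\omega$, let $2\pi l$ be the multiple of $2\pi$ nearest to $T\,k\cdot\omega$. If $l\ne0$, then $T\,k\cdot\omega/(2l)$ lies in a fixed number field and has height polynomial in $\|k\|_\infty$, so Mahler's theorem applies. If $l=0$, clear denominators and use that a nonzero algebraic integer has norm at least $1$ in absolute value. Thus (7) holds for some $A$.

**Step 2. Transference.** Assume (7), fix $\gamma>0$, and put $U=\varepsilon^{-(1+\gamma)A-\gamma}$. Choose a smooth $f\ge0$ supported in $[-1,1]^r$ with $\hat f\ge0$ and $\hat f(0)=1$. The self-convolution of an even bump will do. By Poisson summation,

$$\Psi(y)=\sum_{k\in\mathbb Z^r}\hat f(\varepsilon k)e^{ik\cdot y}$$

vanishes unless every coordinate of $y$ is within $\varepsilon$ of $2\pi\mathbb Z$. Let $\chi\ge0$ be smooth, supported in $[0,1]$, with integral $1$. Then

$$\sum_j\chi(j/U)\Psi\big((1+jT)\omega\big)=\sum_k\hat f(\varepsilon k)e^{ik\cdot\omega}\sum_j\chi(j/U)e^{ijT\,k\cdot\omega}.$$

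We split the sum over $k$ into three parts.

- Terms with $k\cdot\omega=0$ are nonnegative, and $k=0$ contributes $(1+o(1))U$.
- The other terms with $\|k\|_\infty>\varepsilon^{-1-\gamma}$ contribute $o(U)$, by rapid decay of $\hat f$.
- For each remaining $k$, Poisson summation and (7) bound the inner sum by $O_B(U\varepsilon^{\gamma B})$ for every $B$. There are $O(\varepsilon^{-(1+\gamma)r})$ such terms, so they also contribute $o(U)$.

The total is positive for small $\varepsilon$. Hence $|1+jT|_\omega\le\varepsilon$ for some $0\le j\le U$, and $U^+(\varepsilon)\le1+TU$. This proves the algebraic case. Letting $\gamma\to0$ and $A\to r$ proves the almost-everywhere case. ∎

### D.2 Proof of Theorem 4.3

For (i), apply (3) with $u=U^+(\beta^{-L-\gamma/(r+1)})$. By Lemma D.1, $u\le\beta^{rL+r\gamma/(r+1)+o(1)}$. Both terms of (3) are then at most $\beta^{-\gamma/(r+1)+o(1)}$.

For (ii), take $N=\lceil3P/T\rceil$ and $n=5P+|z|$. Then $G=O(\ln\beta)$, and Lemma D.1 gives

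$$\beta^{L-1}U^-(G\beta^{-L})=\beta^{(r+1)L-1+o(1)}>GP$$

for large $\beta$. Theorem 4.2 applies.

For (iii), let $A$ be as in Lemma D.1 and apply (3) with $u=U^+(M^{-1/(A+1)})$. Both $|u|_\omega$ and $u/M$ are at most $M^{-1/(A+1)}$. ∎
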